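# An Order Barrier for Avoiding Local Maxima with Random Direction Newton Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized random direction Newton algorithms of Pachal, Prashanth, Bhatnagar and Achar use $2k+1$ noisy measurements per iteration to obtain bias $O(\delta^k)$. We show that this bias reduction can make a minimization algorithm converge to a maximum. Let the step size decay as $n^{-\alpha}$ and the perturbation as $n^{-\gamma}$, within the range those authors allow. For $k=1$, the iterates almost surely do not converge to a strict local maximum of any $C^2$ objective, however degenerate. For every $k\ge2$, this holds for objectives with Lipschitz Hessian if $\alpha+\gamma>1$ and fails if $\alpha+\gamma<1$. The failure can occur with probability arbitrarily close to one from every starting point. Moreover, every symmetric linear gradient estimator with bias $o(\delta^2)$ can be trapped at a strict local maximum of a polynomial. Thus two is the highest bias order compatible with avoiding maxima for all admissible gains.

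*Keywords:* stochastic approximation, zeroth-order Newton methods, higher-order estimators, avoidance of traps, heat equation.

## 1 Introduction

In zeroth-order stochastic optimization, one minimizes a function $F:\mathbb R^d\to\mathbb R$ from noisy measurements of its values. The basic recursion is
$$\theta_{n+1}=\theta_n-a_n\widehat g_n,$$
where $\widehat g_n$ estimates the gradient from measurements at distance about $\delta_n$ from $\theta_n$. The Kiefer–Wolfowitz scheme [3] and simultaneous perturbation stochastic approximation (SPSA) [4] have bias $O(\delta_n^2)$. Estimators of higher order go back to Fabian [5] and to Polyak and Tsybakov [6].

Pachal et al. [1, 2] construct random direction (RDSA) gradient and Hessian estimators of every order $k$. The asymptotic theorem of [1] asserts that the resulting Newton algorithm approaches the set of stationary points. That set contains the local maxima, so a modest improvement would be to exclude the strict ones. We determine when this improvement is possible. Our contributions are as follows.

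1. **Avoidance for $k=1$:** The lowest-order Gaussian algorithm avoids all strict local maxima, in every dimension. No condition on curvature, isolation of stationary points or direction of the gradient is needed.
2. **A threshold for $k\ge2$:** On objectives with locally Lipschitz Hessian, avoidance holds when $\alpha+\gamma>1$ and fails when $\alpha+\gamma<1$. The counterexample is strictly concave, and the limit is its global maximum.
3. **An order barrier:** Every symmetric linear estimator with bias $o(\delta^2)$ fails on a polynomial, for some admissible gains.
4. **Discrete perturbations:** For $d\ge2$, so does every symmetric linear estimator with finitely many measurement offsets. This includes SPSA and Kiefer–Wolfowitz.

**Related work.** Pemantle [7] and Brandière and Duflo [8] prove that stochastic approximation avoids linearly unstable equilibria. Flokas et al. [9] treat strict saddles for methods that use exact function values. Tarrès [10] allows degenerate equilibria at which the vector field is repulsive. A strict local maximum need not satisfy either hypothesis, and our examples show that a vanishing bias can overcome repulsion.

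Convergence to non-minimizers is known from other mechanisms: constant steps with multiplicative noise [11], and nonsmoothness [12, 13]. Our examples include polynomial objectives, with decreasing steps and additive Gaussian noise. Zhang et al. [14] study how the two-point smoothing bias selects among minima.

The idea that Gaussian smoothing creates no spurious structure comes from scale-space theory [15, 16]. The conflict between accuracy and monotonicity recalls Godunov's barrier [17]. Our avoidance proof combines a volume argument, in the spirit of [18], with an energy–entropy balance of the kind used for simulated annealing [19]. Here the role of temperature is played by the rate at which the smoothing is removed.

**Organization.** Section 2 describes the estimators. Section 3 gives the results for the algorithm of [1], and Section 4 gives the barrier. Section 5 contains the proofs, and Section 6 concludes.

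## 2 Generalized RDSA Estimators and Their Means

A measurement at $x$ returns $y(x)=F(x)+\xi$, where the errors are independent $N(0,\sigma^2)$ variables and $\sigma>0$. In this section, $F$ is $C^2$ with a Hessian of polynomial growth.

### 2.1 Estimators with Gaussian directions

Fix $k\ge1$. Put $w_l=(-1)^{l-1}\binom kl/l$ for $1\le l\le k$, and $w_0=-\sum_{l\ge1}w_l$. Draw $\Delta\sim N(0,I)$ and measure $y_l=y(\theta+l\delta\Delta)$ for $0\le l\le2k$. The estimators of [1] are
$$\widehat g=\frac{\Delta}{\delta}\sum_{l=0}^k w_ly_l,\tag{1}$$
$$\widehat H=\frac{\Delta\Delta^T-I}{\delta^2}\sum_{l,m=0}^k w_lw_my_{l+m}.\tag{2}$$
We have $\sum w_l=0$ and $\sum lw_l=1$. Taylor's theorem therefore gives, uniformly on compact sets as $\delta\to0$,
$$\mathbb E\widehat H=2\nabla^2F(\theta)+o(1),\qquad \mathbb E\|\widehat H\|^2=O(\delta^{-4}).\tag{3}$$
The factor 2 plays no role below. Gaussian integration by parts gives $\mathbb E\widehat g=\nabla F_\delta(\theta)$, where
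$$F_\delta(x)=\sum_{l=1}^k(-1)^{l-1}\binom kl\,\mathbb EF(x+l\delta\Delta).\tag{4}$$

**The case $k=1$.** Here $F_\delta$ solves the heat equation in the variable $\delta^2$. The bias of $\widehat g$ is $O(\delta^2)$ when the Hessian is Lipschitz.

**The case $k=2$.** For $F(x)=-\|x\|^4$, a direct calculation gives
$$F_\delta(x)=-\|x\|^4+4(d+2)\delta^2\|x\|^2+\text{const}.$$
The global maximum of $F$ is a strict local minimum of $F_\delta$ for every $\delta>0$.

**General $k$.** The same reversal occurs at all higher orders.

**Lemma 1.** *Let $k\ge2$ and $F(x)=-\|x\|^p$. Suppose that $3<p<4$, or that $k$ is even and $p=k+2$. There are $m,r>0$ such that, for all $\delta>0$,*
$$\langle x,\nabla F_\delta(x)\rangle\ge m\delta^{p-2}\|x\|^2\qquad\text{whenever }\|x\|\le r\delta .$$

*Proof.* See Section 5.1.

### 2.2 General linear estimators

A *linear estimator* has the form
$$\widehat g=\delta^{-1}\sum_{l=1}^L v_l\,y(\theta+\delta z_l).$$
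The random vectors $(v_l,z_l)_{l\le L}$ have a fixed joint law and are drawn afresh at each iteration. We assume that $v_l$ has all moments and $z_l$ has all exponential moments. We write $g_\delta F(\theta)=\mathbb E\widehat g$ and require $g_\delta F=\nabla F$ for affine $F$.

The estimator is *symmetric* if $g_\delta(F\circ R)(x)=R\,g_\delta F(Rx)$ for every coordinate reflection $R$. This covers the usual estimators with Gaussian, symmetric Bernoulli, uniform, spherical or coordinate directions, including their higher-order versions.

## 3 Zeroth-order Stochastic Newton Algorithm at Local Maxima

Let $\Gamma$ be the Euclidean projection onto a compact convex set $\mathcal C$. The algorithm of [1] is
$$\bar H_n=(1-b_n)\bar H_{n-1}+b_n\widehat H_n,\qquad \theta_{n+1}=\Gamma\big(\theta_n-a_n\Theta(\bar H_n)^{-1}\widehat g_n\big).\tag{5}$$
It starts at an index $N\ge1$, from $\theta_N\in\mathcal C$ and a symmetric matrix $\bar H_{N-1}$. The index $N$ is the customary offset in the gains.

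**Assumption 1.** $\Theta$ is the Frobenius projection onto $\{A:A\succeq\lambda I\}$ for some $\lambda>0$. That is, it raises all eigenvalues below $\lambda$ to $\lambda$.

**Assumption 2.** $a_n=an^{-\alpha}$, $b_n=bn^{-\beta}$ and $\delta_n=cn^{-\gamma}$, where $a,b,c,\gamma>0$ and
$$\tfrac12+2\gamma<\beta<\alpha\le1 .$$

For power laws with $\gamma>0$, Assumption 2 is exactly the step-size assumption of [1]. Both assumptions are in force throughout. All results also hold, with the same proofs, for the gradient algorithm in which $\Theta(\bar H_n)$ is replaced by $\lambda I$.

**Theorem 1 (Avoidance).** *Run (5) with the estimators (1)–(2). Suppose that either*

*(i) $k=1$ and $F\in C^2$, or*

*(ii) $k$ is arbitrary, $\nabla^2F$ is locally Lipschitz, and $\alpha+\gamma>1$.*

*Let $\mathcal N\subset\operatorname{int}\mathcal C$ be a Borel set of local maximizers of $F$ with Lebesgue measure zero. From every initial condition, $\theta_n$ converges to a point of $\mathcal N$ with probability zero.*

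*Proof.* See Section 5.2.

A function has at most countably many strict local maximizers, so $\mathcal N$ may contain all the interior ones.

**Theorem 2 (Convergence to the global maximum).** *Let $k$ and $p$ be as in Lemma 1, let $0\in\operatorname{int}\mathcal C$, and suppose that $\alpha+(p-2)\gamma<1$. Run (5) with (1)–(2) on $F(\theta)=-\varepsilon\|\theta\|^p$.*

*(a) For every $\varepsilon>0$ and every initial condition, $\mathbb P(\theta_n\to0)>0$.*

*(b) There are $\varepsilon,\delta_*>0$ such that, with $\delta_n=\delta_*(n/N)^{-\gamma}$ and $\bar H_{N-1}=0$,*
$$\lim_{N\to\infty}\ \inf_{\theta_N\in\mathcal C}\ \mathbb P(\theta_n\to0)=1 .$$

*Proof.* See Section 5.3.

**Remark 1.** If $\alpha+\gamma<1$, Theorem 2 applies with $p$ slightly above 3, and $F$ is then $C^3$. Hence $\alpha+\gamma=1$ is the exact threshold for objectives with locally Lipschitz Hessian, for all $k\ge2$ and $d\ge1$.

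**Remark 2.** The pair $(\alpha,\gamma)=(0.9,1/6)$ from the experiments of [1] lies above this threshold. The admissible choice $(\alpha,\beta,\gamma)=(0.75,0.72,0.1)$ lies below it. With that choice, the five-measurement algorithm can converge to the maximum of $-\|\theta\|^4$.

**Remark 3.** The maxima in our examples have zero Hessian. They are therefore second-order stationary points, and the examples do not contradict the guarantees stated in [1].

## 4 An Order Barrier

We now allow any symmetric linear estimator as $\widehat g_n$ in (5), and assume $0\in\operatorname{int}\mathcal C$. Call the origin a *trap* if there are nonempty open balls $B_N\subset\mathcal C$ such that, with $\bar H_{N-1}=0$ and $a,b,c$ fixed,
$$\inf_{\theta_N\in B_N}\mathbb P(\theta_n\to0)\longrightarrow1\qquad(N\to\infty).$$

**Theorem 3 (Higher-order estimators).** *Suppose a symmetric linear estimator has bias $o(\delta^2)$ on cubic polynomials. There are an even $\kappa\ge4$ and a polynomial of degree $\kappa+2$ with a strict local maximum at the origin, such that the origin is a trap whenever*
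$$(\kappa+6)\gamma<\alpha<1-\kappa\gamma .$$

*Proof.* See Section 5.4.

For the estimator (1) with $k\ge3$, one has $\kappa=2\lceil k/2\rceil$. Together with Theorem 2, this gives a polynomial example for every $k\ge2$.

**Theorem 4 (Discrete perturbations).** *Let $d\ge2$, and suppose the offsets $z_l$ of a symmetric linear estimator take finitely many values. There is a homogeneous polynomial, of some degree $p\ge4$ and negative away from the origin, for which the origin is a trap whenever $\alpha+(p-2)\gamma<1$.*

*Proof.* See Section 5.5.

For any $\alpha\in(1/2,1)$, the gain conditions of both theorems hold when $\gamma$ is small. Call an estimator *safe* if (5) almost surely does not converge to an interior strict local maximizer, for all smooth objectives, initial conditions and gains satisfying Assumption 2. Theorems 1(i) and 3 give the following.

**Corollary.** *In every dimension, the highest bias order of a safe symmetric linear estimator is two. It is attained by (1) with $k=1$.*

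## 5 Proofs

We write $\mathbb E_n$ and $\operatorname{Var}_n$ for the mean and variance given the past before iteration $n$. Constants $C$ do not depend on $n$. We absorb $1/\lambda$ into $a$, so the unprojected step is $-a_n\widehat g_n$ whenever $\bar H_n\preceq\lambda I$.

### 5.1 Proof of Lemma 1

Let $\mu(s)=\sum_{l=1}^k(-1)^{l-1}\binom kl l^s$. Then $\mu(0)=1$ and $\mu(1)=\dots=\mu(k-1)=0$. By Rolle's theorem, an exponential sum with $k$ terms has at most $k-1$ real zeros, counted with multiplicity. These zeros are therefore simple, and there are no others. Hence $\mu(p-2)<0$ in both cases of the lemma.

By (4) and rotational symmetry, $\nabla F_1(0)=0$ and
$$\nabla^2F_1(0)=-\mu(p-2)\,\frac{p(p+d-2)}{d}\,\mathbb E\|\Delta\|^{p-2}\,I\succ0 .$$
This proves the claim for $\delta=1$. The general case follows from $F_\delta(x)=\delta^pF_1(x/\delta)$. ∎

### 5.2 Proof of Theorem 1

Suppose that the probability is positive. After localizing, we show that convergence to a null set forces the iteration to contract volume (Lemma 2). We then show that this contraction prevents the objective from rising to its maximum value (Lemma 3).

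**Localization.** Each local maximizer lies in a rational open ball $B$ and maximizes $F$ over the closed concentric ball $2B$. By countability and inner regularity, there are such a ball and a compact null set $K\subset B\cap\operatorname{int}\mathcal C$ of maximizers over $2B$, such that $\theta_n$ converges to a point $\theta_\infty\in K$ with positive probability.

Take a smooth $\chi\ge0$ that equals 1 on $B$ and is supported in $2B$. Put
$$U=\chi\cdot\big(\max_{2B}F-F\big).$$
Then $U\ge0$, $U=0$ on $K$, and $U$ is $C^2$ with compact support. In case (ii), its Hessian is Lipschitz. Define $U_\delta$ by (4).

Almost surely $\delta_n\|\Delta_n\|\to0$. So, on the convergence event, all measurements eventually lie in $B$, and the estimators agree with those for $-U$. The projection $\Gamma$ is also eventually inactive.

By (3) and $\sum b_n^2\delta_n^{-4}<\infty$, the centered Hessian estimates for $-U$, weighted by $b_n$, form an almost surely convergent series. Since $\sum b_n=\infty$, it follows that $\bar H_n\to2\nabla^2F(\theta_\infty)\preceq0$. Thus eventually $\theta_{n+1}=\phi_n(\theta_n)$, where
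$$\phi_n(x)=x+\frac{a_n\Delta_n}{\delta_n}\Big(\sum_l w_lU(x+l\delta_n\Delta_n)+\zeta_n\Big),\qquad \zeta_n\sim N\Big(0,\sigma^2\sum_lw_l^2\Big).$$
The random maps $\phi_n$ are independent, and
$$D\phi_n=I+a_n\Delta_nq_n^T,\qquad q_n(x)=\delta_n^{-1}\sum_lw_l\nabla U(x+l\delta_n\Delta_n),\qquad\|q_n\|\le C\|\Delta_n\|.$$
In particular, $\sup_x\|D\phi_n(x)-I\|\to0$ almost surely.

For each $x$, the law of $\phi_n(x)$ is absolutely continuous. Indeed, $\phi_n(x)-x=A\Delta_n$ for a scalar $A$ such that $(A,\Delta_n)$ has a density.

Now run $x_{n+1}=\phi_n(x_n)$ from an index $n_0$, and define
$$E=\Big\{\operatorname{dist}(x_n,K)\to0,\quad \sup_x\|D\phi_n(x)-I\|\le\tfrac12\ \text{ for all }n\ge n_0\Big\}.$$
For every large $n_0$, the event $E$ has positive probability when $x_{n_0}=\phi_{n_0-1}(\theta_{n_0-1})$. By absolute continuity, it has positive probability for a set of starting points of positive Lebesgue measure. We may therefore take $x_{n_0}\sim N(0,I)$, independent of the maps, and still have $\mathbb P(E)>0$. Put
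$$\ell_n=\operatorname{tr}\nabla^2U_{\delta_n}(x_n),\qquad S_n=\sum_{n_0\le i<n}a_i\ell_i .$$

**Lemma 2 (Volume).** *Every event $E_0\subset E$ of positive probability contains an event $E_1$ of positive probability such that $\mathbb E[\mathbf 1_{E_1}e^{S_n}]\to0$.*

*Proof.* When the derivative bounds in $E$ hold, the map $x_{n_0}\mapsto x_n$ is injective. Its Jacobian is
$$J_n=\prod_{n_0\le i<n}\big(1+a_i\langle\Delta_i,q_i(x_i)\rangle\big)>0 .$$
Gaussian integration by parts gives $\mathbb E_i\langle\Delta_i,q_i(x_i)\rangle=\ell_i$. We have $\sum a_i^2<\infty$, and $|\log(1+t)-t|\le t^2$ for $|t|\le1/2$. By martingale convergence, $\log J_n-S_n$ converges almost surely on $E$.

By Egorov's theorem, there are $E_1\subset E_0$ of positive probability and deterministic $\eta_n\to0$ such that $\operatorname{dist}(x_n,K)\le\eta_n$ and $e^{S_n}\le CJ_n$ on $E_1$. Condition on the maps and change variables. Since the density of $x_{n_0}$ is at most 1,
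$$\mathbb E[\mathbf 1_{E_1}e^{S_n}]\le C\operatorname{vol}\{x:\operatorname{dist}(x,K)\le\eta_n\}\longrightarrow C\operatorname{vol}K=0 .\qquad∎$$

**Lemma 3 (Energy).** *Let $T_n>0$ be deterministic, with $n(T_{n-1}/T_n-1)$ tending to a positive limit. Let $\rho_n=Cn^{-1-\epsilon}$ with $\epsilon>0$. Let $W_n,G_n\ge0$ be bounded and adapted, with $W_n\to0$ on $E$, and suppose that*
$$\mathbb E_nW_{n+1}\ge W_n+G_n-T_na_n\ell_n-\rho_n(W_n+T_n),\tag{6}$$
$$\operatorname{Var}_nW_{n+1}\le CT_nG_n+\rho_nT_n^2 .\tag{7}$$
*Then $\mathbb P(E)=0$, provided $n_0$ is large.*

*Proof.* Put $Z_n=W_n/T_{n-1}$ and $\tau_n=(1-\rho_n)T_{n-1}/T_n-1$. For large $n_0$, all the $\tau_n$ are positive. With $D_n=W_{n+1}-\mathbb E_nW_{n+1}$, inequality (6) becomes
$$Z_{n+1}\ge(1+\tau_n)Z_n-a_n\ell_n+(G_n+D_n)/T_n-\rho_n .$$

By (7), the martingale $\sum D_n/T_n$ has predictable variation at most $C\sum G_n/T_n+C$. A square-integrable martingale converges where its variation is finite, and is of smaller order than its variation elsewhere [20, §§12.13–12.14]. So the partial sums of $(G_n+D_n)/T_n$ are almost surely bounded below.

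Summing, we find a constant $M$ and an event $E_0\subset E$ of positive probability on which, for all $n$,
$$Z_n\ge Y_n-S_n-M,\qquad\text{where } Y_n=\sum_{n_0\le i<n}\tau_iZ_i\ge0 .\tag{8}$$

Let $\pi_n=\prod_{n_0\le i<n}(1+\tau_i)^{-1}$. Then $\pi_n\asymp T_{n-1}\to0$, so $\pi_nZ_n\to0$ on $E$. Since $Y_n=\sum_{i<n}(\pi_{i+1}^{-1}-\pi_i^{-1})\,\pi_iZ_i$, we also have $\pi_nY_n\to0$ on $E$.

Insert (8) into $Y_{n+1}=Y_n+\tau_nZ_n$ and use $-t\ge1-e^t$. This gives
$$\pi_{n+1}Y_{n+1}\ge\pi_nY_n+(\pi_n-\pi_{n+1})\big(1-e^{S_n+M}\big).$$
Sum from $n$ to infinity and use $Y_n\ge0$. On $E_0$, for every $n$,
$$\sum_{i\ge n}\frac{\pi_i-\pi_{i+1}}{\pi_n}\,e^{S_i}\ge e^{-M}.$$
The weights are positive and sum to one. Integrating over the event $E_1$ of Lemma 2 and letting $n\to\infty$ gives a contradiction. ∎

It remains to verify (6) and (7). In one-step estimates we drop the index $n$, so that $a$ stands for $a_n$. The step $u=x_{n+1}-x_n$ satisfies
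$$\mathbb E_nu=a\nabla U_\delta(x),\qquad \mathbb E_n\|u\|^j\le C_j(a/\delta)^j .$$

**Case (i).** Take
$$W_n=U_{\delta_n}(x_n),\qquad G_n=a_n\|\nabla U_{\delta_n}(x_n)\|^2,\qquad T_n=\frac{\delta_n^2-\delta_{n+1}^2}{2a_n}-\frac{\sigma^2a_n}{\delta_n^2}.$$
Since $k=1$, we have $W_n\ge0$. Also $W_n\to0$ on $E$.

Put $\epsilon=2\alpha-1-4\gamma$, which is positive by Assumption 2. Then $T_n=c_1n^{\alpha-1-2\gamma}(\psi(1/n)-c_2n^{-\epsilon})$, where $c_1,c_2>0$ and $\psi$ is analytic near 0 with $\psi(0)=1$. Thus $T_n$ is eventually positive, $n(T_{n-1}/T_n-1)\to1+2\gamma-\alpha>0$, and
$$1/n\le Ca/\delta^2\le Cn^{-\epsilon}T.\tag{9}$$

Let $\Lambda=\sup\|\nabla^2U\|$. Differentiating the Gaussian kernel gives $\|D^jU_\delta\|\le C\delta^{2-j}$ for $2\le j\le4$. Nonnegativity of $U$ gives $\|\nabla U_\delta\|^2\le2\Lambda U_\delta$ and
$$\nabla^2U_\delta(x)=\delta^{-2}\,\mathbb E\big[(\Delta\Delta^T-I)U(x+\delta\Delta)\big]\succeq-\delta^{-2}U_\delta(x)\,I .\tag{10}$$

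Write $u=u'+u''$ with $u''=a\Delta\zeta/\delta$. Then $\|u'\|\le Ca\|\Delta\|^2$. Since $\|\nabla U-\nabla U_\delta\|\le C\delta$, we also have
$$\mathbb E_n\|u'\|^2\le Ca^2\big(\|\nabla U(x)\|^2+\delta^2\big)\le Ca^2(W+\delta^2).$$
Expand $\mathbb E_nU_\delta(x+u)-W$ by Taylor's theorem. Terms odd in $\zeta$ have mean zero, and the other terms are as follows.

- The linear term equals $G$.
- The quadratic term in $u''$ equals $\sigma^2a^2\delta^{-2}\ell$, because $\operatorname{Var}\zeta=2\sigma^2$.
- By (10), the quadratic term in $u'$ is at least $-C\min(\Lambda,W/\delta^2)\,a^2(W+\delta^2)\ge-Ca^2W$.
- The cubic term is $O(a^3\delta^{-3})$, and the remainder is $O(a^4\delta^{-6})$.

Next we change the smoothing radius. The heat equation $\partial U_\delta/\partial(\delta^2)=\frac12\operatorname{tr}\nabla^2U_\delta$ and the derivative bounds give
$$U_{\delta_{n+1}}(x+u)-U_{\delta_n}(x+u)=-\tfrac12(\delta_n^2-\delta_{n+1}^2)\,\ell+O\big(\delta^2/n^2+\delta\|u\|/n\big).$$
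Adding the two expansions,
$$\mathbb E_nW_{n+1}\ge W+G-Ta\ell-Ca^2W-C\Big(\frac{a^3}{\delta^3}+\frac{a^4}{\delta^6}+\frac{\delta^2}{n^2}+\frac an\Big).$$
We have $na^2\le C\delta^4$ and $1/n\le Ca$. Hence each term in parentheses is $O(a/(n\delta^2))$, which is $O(n^{-1-\epsilon}T)$ by (9). Also $a^2=O(n^{-1-\epsilon})$. This proves (6).

Finally, $\|\nabla U_{\delta_{n+1}}-\nabla U_{\delta_n}\|\le C\delta/n$. Expanding $U_{\delta_{n+1}}(x+u)$ to first order and using (9),
$$\operatorname{Var}_nW_{n+1}\le C\Big(\frac a{\delta^2}G+\frac{a^2}{n^2}+\frac{a^4}{\delta^4}\Big)\le CTG+Ca^2T^2 .$$
This proves (7).

**Case (ii).** The inequalities $1-\alpha<\gamma$ and $1-\alpha<\frac12-2\gamma$ imply $1-\alpha<\frac16$. Choose $\nu$ with $1-\alpha<\nu<\min(\gamma,\frac16)$, and take
$$W_n=U(x_n),\quad G_n=\tfrac12a_n\|\nabla U(x_n)\|^2,\quad T_n=n^{-3\nu},\quad\rho_n=Ca_nT_n^{1/3}.$$
The sequence $\rho_n$ has the required form because $\alpha+\nu>1$. Moreover, $\delta\le CT^{1/3}$ and $a/\delta^2\le CT$.

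For a unit vector $e$ and $h>0$, the Lipschitz Hessian gives
$$0\le U(x+he)+U(x-he)\le2W+h^2e^T\nabla^2U(x)e+Ch^3 .$$
Taking $h=T^{1/3}$ yields
$$\nabla^2U(x)\succeq-CT^{-2/3}(W+T)\,I.\tag{11}$$
By (4), $\|\nabla U_\delta-\nabla U\|\le C\delta^2$ and $\|\nabla^2U_\delta-\nabla^2U\|\le C\delta$. Taylor's theorem and (11) give
$$\mathbb E_nW_{n+1}-W\ge G-Ca\delta^4-C\frac{a^2}{\delta^2}T^{-2/3}(W+T)-C\frac{a^3}{\delta^3}\ge G-\tfrac12\rho(W+T).$$
Inequality (11) also gives $Ta\ell\ge-\frac12\rho(W+T)$. These two bounds imply (6). Lastly,
$$\operatorname{Var}_nW_{n+1}\le C\big(a\delta^{-2}G+a^4\delta^{-4}\big)\le CTG+\rho T^2,$$
which is (7).

In both cases, Lemma 3 contradicts $\mathbb P(E)>0$. ∎

### 5.3 Proof of Theorem 2

All our examples use the following lemma, which holds for any linear estimator.

**Lemma 4 (Trapping).** *Let $F$ be $C^2$ with a Hessian of polynomial growth. Let $m,r,s,\delta_*>0$, $q\ge1$ and $x_*\in\mathbb R^d$, with $x_*=0$ if $q>1$. Suppose that, for every $\delta\le\delta_*$, we have $\delta x_*\in\mathcal C$ and*
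$$\langle x-\delta x_*,\,g_\delta F(x)\rangle\ge m\delta^s\|x-\delta x_*\|^2,\qquad\|\mathbb E\widehat H\|\le\lambda/2\tag{12}$$
*at all $x\in\mathcal C$ with $\|x-\delta x_*\|\le r\delta^q$. Suppose also that*
$$(s+2q+2)\gamma<\alpha<1-s\gamma.\tag{13}$$
*Fix $c_0>0$. Then $\mathbb P(\theta_n\to0)\to1$ as $N\to\infty$, uniformly over*
$$c\in[c_0,\delta_*N^\gamma],\qquad\|\theta_N-\delta_Nx_*\|\le r\delta_N^q/2,\qquad\|\bar H_{N-1}\|\le\lambda/2 .$$

*Proof.* First run the gradient algorithm. Put
$$X_n=\frac{\theta_n-\delta_nx_*}{r\delta_n^q},\qquad h_n=a_n\delta_n^s .$$
Since $c_0n^{-\gamma}\le\delta_n\le\delta_*$, the sequence $h_n$ is bounded. By (13), there is $\epsilon>0$ with
$$1/n+a_n^2\delta_n^{-2-2q}\le Ch_nn^{-\epsilon}.$$
Projection does not increase the distance to $\delta_{n+1}x_*$. Hence $\|X_{n+1}\|\le\|X_n+V_n\|$, where
$$V_n=\Big(\frac{\delta_n^q}{\delta_{n+1}^q}-1\Big)X_n+\frac{(\delta_n-\delta_{n+1})x_*}{r\delta_{n+1}^q}-\frac{a_n\widehat g_n}{r\delta_{n+1}^q}.$$
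On $\{\|X_n\|\le1\}$, the first two terms are $O(1/n)$. Also $\mathbb E_n\|\widehat g_n\|^j\le C_j\delta_n^{-j}$. So on this event, for every integer $j\ge1$,
$$\langle X_n,\mathbb E_nV_n\rangle\le-mh_n\|X_n\|^2+Ch_nn^{-\epsilon},\qquad\mathbb E_n\|V_n\|^{2j}\le C_j(h_nn^{-\epsilon})^j .$$
Taylor's theorem and Young's inequality then give
$$\mathbb E_n\|X_{n+1}\|^{2j}-\|X_n\|^{2j}\le h_n\Big(-2jm\|X_n\|^{2j}+C_jn^{-\epsilon}\|X_n\|^{2j-2}+C_jn^{-j\epsilon}\Big)\le C_j'n^{-j\epsilon}.$$
Stopping at the first exit from the unit ball, we obtain
$$\mathbb P\big(\sup_n\|X_n\|>1\big)\le4^{-j}+C_j'\sum_{n\ge N}n^{-j\epsilon}.$$
Let $N\to\infty$ with $j>1/\epsilon$ fixed, and then let $j\to\infty$. The exit probability tends to zero. If there is no exit, then $\theta_n\to0$.

Now compute $\bar H_n$ along this gradient trajectory, taking $N$ large enough that $b_n\le1$. If there is no exit, then (12) and summation by parts give
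$$\|\bar H_n\|\le\frac\lambda2+2\sup_{n'}\Big\|\sum_{i=N}^{n'}b_i\big(\widehat H_i-\mathbb E_i\widehat H_i\big)\Big\| .$$
By Doob's inequality, the last term exceeds $\lambda/2$ with probability $O(\sum_{i\ge N}b_i^2\delta_i^{-4})=o(1)$. Outside these two exceptional events, $\Theta(\bar H_n)=\lambda I$ for all $n$. The Newton and gradient trajectories then coincide by induction. ∎

Two observations simplify the hypotheses.

- If $0\in\operatorname{int}\mathcal C$ and $\nabla^2F(0)=0$, then $\delta x_*\in\mathcal C$ and the Hessian bound in (12) hold for small $\delta_*$, by (3).
- If $q=1$, the right inequality in (13) implies the left one, because $2\alpha>1+4\gamma>\alpha+(s+4)\gamma$.

For Theorem 2, Lemma 1 supplies the first inequality in (12) for all $\delta$. Here $x_*=0$, $q=1$ and $s=p-2$, and $r$ does not depend on $\varepsilon$.

*Part (b).* Choose $\delta_*$ so that $\mathcal C$ lies in the ball of radius $r\delta_*/2$ about the origin. By Taylor's theorem, $\|\mathbb E\widehat H\|\le C\varepsilon$ on $\mathcal C$ for $\delta\le\delta_*$. Take $\varepsilon$ small and apply Lemma 4 with $c=\delta_*N^\gamma$.

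*Part (a).* Take $\delta_*$ small. It suffices to reach the initial conditions of Lemma 4 at a large time $N'$ with positive probability.

Given the past and $\Delta_n$, the scalar sums in (1) and (2) are jointly Gaussian. Their law is nondegenerate, because $y_{2k}$ enters only the second. So these two sums and $\Delta_n$ have an everywhere positive joint density.

Hence, with positive probability, $\|\widehat H_n\|\le\lambda/4$ for all $N\le n<N'$ and the last step lands within $r\delta_{N'}/2$ of the origin. Since $\sum b_n=\infty$, we then have $\|\bar H_{N'-1}\|\le\lambda/2$, provided $N'$ is large. ∎

### 5.4 Proof of Theorem 3

For each coordinate $i$, put $\mu_{i,j}=\mathbb E\sum_lv_{l,i}\,z_{l,i}^{\,j+1}$. Exactness on affine functions gives $\mu_{i,0}=1$. Symmetry gives $\mu_{i,j}=0$ for odd $j$.

Let $f$ be a polynomial in $x_i$ alone. By symmetry, only the $i$th component of $g_\delta f$ can be nonzero, and
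$$(g_\delta f)_i=\sum_{j\ge0}\frac{\mu_{i,j}\,\delta^j}{(j+1)!}f^{(j+1)}(x_i).\tag{14}$$
Applying the bias hypothesis to $x_i^3$ gives $\mu_{i,2}=0$.

Some $\mu_{i,j}$ with $j>0$ is nonzero. Otherwise, expanding the sine would give $\mathbb E\sum_lv_{l,i}\sin(\omega z_{l,i})=\omega$ for all real $\omega$, although the left side is bounded. Let $\kappa_i$ be the least such $j$. It is even and at least 4. Put $\kappa=\max_i\kappa_i$ and
$$F(x)=\sum_{i=1}^d\left(-\frac{x_i^{\kappa_i}}{\kappa_i}+\frac{x_i^{\kappa_i+2}}{(\kappa_i+2)\,\mu_{i,\kappa_i}}\right).$$
The origin is a strict local maximizer, and $\nabla^2F(0)=0$. By (14),
$$x_i\,(g_\delta F)_i(x)=\delta^{\kappa_i}x_i^2-x_i^{\kappa_i}+x_i^{\kappa_i+2}/\mu_{i,\kappa_i}.$$
If $\delta\le1$ and $\|x\|\le\delta^2/2$, then $|x_i|^{\kappa_i-2}\le\delta^{\kappa_i}/4$. For small $\delta$ we therefore have $\langle x,g_\delta F(x)\rangle\ge\frac12\delta^\kappa\|x\|^2$ on this ball. Apply Lemma 4 with $x_*=0$, $q=2$ and $s=\kappa$. ∎

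### 5.5 Proof of Theorem 4

Write $g_1F(x)=\sum_{z\in\mathcal Z}m_zF(x+z)$, where $\mathcal Z$ is finite and the vectors $m_z$ are nonzero. Symmetry gives $m_{-z}=-m_z$. Exactness on affine functions shows that the $m_z$ span $\mathbb R^d$.

Since $d\ge2$, we can choose $x_*$ so that $-x_*$ lies on no line through two points of $\mathcal Z$. The vectors $u_z=x_*+z$ are then pairwise linearly independent.

**Choosing tangential gradients.** Pick $z^1,\dots,z^d$ such that the $m_{z^i}$ form a basis, and let $m^1,\dots,m^d$ be the dual basis. Since $u_z^\perp+u_{-z}^\perp=\mathbb R^d$, we can write $m^i=\eta_{z^i}-\eta_{-z^i}$ with $\eta_z\perp u_z$. Set the remaining $\eta_z$ to zero. Then
$$\sum_zm_z\eta_z^T=I .$$

**Interpolating.** For $z'\ne z$, take a linear form that equals 1 at $u_z$ and 0 at $u_{z'}$. Let $Q_z$ be the product of the squares of these forms. For any linear forms $L_z$, the polynomial $P=\sum_zQ_zL_z$ is homogeneous of degree $2|\mathcal Z|-1$. Only the term indexed by $z$ affects $P$ and $\nabla P$ at $u_z$. By choosing $L_z$, we can therefore prescribe both $P(u_z)$ and the component of $\nabla P(u_z)$ orthogonal to $u_z$.

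Put $p=4|\mathcal Z|-2$, and choose $\varepsilon>0$ with $\varepsilon\|u_z\|^p<1$ for all $z$. Let
$$F(x)=-P(x)^2-\varepsilon\|x\|^p .$$
This homogeneous polynomial is negative away from the origin, and $\nabla^2F(0)=0$.

Prescribe $P(u_z)=(1-\varepsilon\|u_z\|^p)^{1/2}$, so that $F(u_z)=-1$. Given $A>0$, prescribe the orthogonal component of $\nabla P(u_z)$ to be $-A\eta_z/(2P(u_z))$. By Euler's identity,
$$\nabla F(u_z)=A\eta_z-p\,u_z/\|u_z\|^2 .$$
It follows that
$$g_1F(x_*)=-\sum_zm_z=0,\qquad D(g_1F)(x_*)=AI-p\sum_z\frac{m_zu_z^T}{\|u_z\|^2}.$$

For large $A$, the symmetric part of this matrix is positive definite. Homogeneity gives $g_\delta F(x)=\delta^{p-1}g_1F(x/\delta)$. So the first inequality in (12) holds with $q=1$, $s=p-2$ and some $m,r>0$. Lemma 4 completes the proof. ∎

## 6 Conclusions

The convergence guarantee for generalized random direction Newton algorithms can be strengthened to exclude strict local maxima when $k=1$. For $k\ge2$ and objectives with locally Lipschitz Hessian, it can be strengthened above the threshold $\alpha+\gamma=1$ and not below it. No symmetric linear estimator of order above two excludes such maxima for all admissible gains, even on polynomials.

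Three questions remain open: the boundary case $\alpha+\gamma=1$, the exact gain threshold within smoother classes of objectives, and which other estimators of order two are safe.
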